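\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dx}{\Delta x}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\title{A short convergence proof for proximal Newton-type methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main convergence results of Lee, Sun, and
Saunders for proximal Newton-type methods. One number, the error of the
model Hessian along the search direction, controls both the line search
and the distance to the solution. If it is bounded, the method converges.
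If it tends to zero, unit steps are accepted and the rate is superlinear.
The argument needs neither a Lipschitz Hessian nor an upper bound on the
Hessian approximations. The rates of the inexact method follow from one
scalar recursion, which also corrects the scaling of a threshold in the
original statement.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Sparse regression, covariance selection, and many other estimation tasks
lead to the problem
\begin{equation}
  \minimize_{x\in\reals^n}\ f(x):=g(x)+h(x),
  \label{eq:problem}
\end{equation}
which pairs a smooth convex loss $g$ with a convex, possibly nonsmooth
regularizer $h$. A \emph{proximal Newton-type method} replaces $g$ by a
quadratic model at each iteration and leaves $h$ alone. Lee, Sun, and
Saunders \cite{lss} showed that, for strongly convex $g$, these methods
have the same rates as their smooth counterparts. Their main result has
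two parts:
\begin{enumerate}
\item With exact subproblem solutions and a line search, the proximal
  Newton method converges $q$-quadratically, and a proximal quasi-Newton
  method obeying the Dennis--Mor\'e criterion converges $q$-superlinearly
  \cite[Theorems 3.4 and 3.7]{lss}.
\item With inexact solutions and unit steps, the local rate of the
  proximal Newton method is $q$-linear for small forcing terms, and
  $q$-superlinear for vanishing or adaptively chosen ones
  \cite[Theorems 3.10 and 3.11]{lss}.
\end{enumerate}

We prove both parts from Taylor's theorem and the basic properties of
proximal mappings. The first is Theorem~\ref{thm:exact}, which has fewer
hypotheses than the original. The second is Theorems~\ref{thm:inexact}
and~\ref{thm:adaptive}. One constant has to change. With $m$ and $M$ the
bounds on the curvature of $g$, the threshold for $q$-linear convergence
is printed in \cite{lss} as $m/2$, and this value is false in general. We
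prove the result with $m/(2M)$, which is the printed value when $f$ is
scaled so that $M=1$.

The rest of this section compares our argument with earlier ones.
Section~\ref{sec:methods} defines the methods and estimates a single step,
section~\ref{sec:convergence} derives the rates, and
section~\ref{sec:examples} gives examples that explain the form of our
statements.

\textbf{Notation:} Iterates are related by $x_{k+1}=x_k+t_k\dx_k$, and we
omit the index when only one step is in view. A hat marks an object built
from the quadratic model. Norms are Euclidean or spectral, and $[x,y]$ is
the segment from $x$ to $y$. Statement numbers in citations refer to the
arXiv versions.

\subsection{Analyses of exact methods}

The quasi-Newton proof in \cite{lss} compares each search direction with
the proximal Newton direction. It relies on scaled proximal mappings, a
perturbation bound of Tseng and Yun \cite{tsengyun}, and the quadratic
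convergence theorem. Liu and Fan \cite{liufan} also compare the two
directions in their recent derivative-free extension. The comparison can
be avoided: the argument of Dennis and Mor\'e \cite{dm74}, extended to
generalized equations by Dontchev \cite{dontchev} (see also
\cite[Theorem 6.3]{cdk}), bounds the error at the new point by its
residual. That argument concerns unit steps near the solution, so it does
not by itself cover a line search method.

The shortest complete proof that we can assemble from these sources has
four stages: (i) a lower bound on the step lengths, from the Lipschitz
continuity of $\nabla g$; (ii) a proof that the iterates approach the
solution; (iii) a second expansion of $g$ showing that unit steps are
accepted, as in \cite{dm77,lss}; and (iv) the Dennis--Mor\'e argument. We
state the estimates in terms of a single model error $\theta$, without
assuming that it is small. Stages (i) and (iii) then use the same
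inequality, and so do stages (ii) and (iv). These two inequalities make up
Proposition~\ref{prop:step}.

\subsection{Analyses of inexact methods}

The longest step in the inexact analysis of \cite{lss} shows that the
composite gradient step is strongly monotone. It adapts a matrix
computation of Byrd, Nocedal, and Oztoprak \cite{bno}. P\"otzl, Schiela,
and Jaap \cite[Lemma 2.2]{psj}, who study a different stopping rule,
obtain two-sided bounds for the quadratic model from a contraction
argument. We use that argument in Lemma~\ref{lem:G}; see \cite{zhaoli} for
related results on variational inequalities. The comparison of the true
and model residuals by nonexpansiveness appears in \cite{lss} and in the
work of Lee and Wright \cite{leewright} on degenerate problems.

We track the residual instead of the error, as Dembo, Eisenstat, and
Steihaug \cite{des} and Eisenstat and Walker \cite{ew} do in parts of their
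analyses of smooth equations. The remainder in the residual recursion is
the very ratio that defines the adaptive forcing term, so one estimate
serves for all the inexact results. In both halves of the paper the
individual estimates are of familiar types. Our contribution is an
arrangement that needs fewer of them.

\section{Proximal Newton-type methods}
\label{sec:methods}

Throughout, $h:\reals^n\to\reals\cup\{+\infty\}$ is closed, proper, and
convex, and $g$ is twice continuously differentiable with
\[
  mI\preceq\nabla^2g(x)\preceq MI\quad\text{for all }x,
  \qquad 0<m\le M.
\]
Thus \eqref{eq:problem} has a unique solution $x^\star$. The rate theorems
of \cite{lss} make these assumptions and also require $\nabla^2g$ to be
Lipschitz continuous with a constant $L_2$. We say so when we use $L_2$.

\subsection{The composite gradient step}

Let $P(y):=\prox_{h/M}(y)=\argmin_z\{h(z)+\frac M2\norm{z-y}^2\}$. For a
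differentiable convex function $\varphi$, the \emph{composite gradient
step} on $\varphi+h$ is
\[
  G_\varphi(y):=M\bigl(y-P(y-\nabla\varphi(y)/M)\bigr).
\]
We use two textbook facts \cite{beck}: $P$ is nonexpansive, that is,
$\norm{P(y)-P(z)}\le\norm{y-z}$; and
\begin{equation}
  y\text{ minimizes }\varphi+h
  \iff -\nabla\varphi(y)\in\partial h(y)
  \iff G_\varphi(y)=0.
  \label{eq:optimality}
\end{equation}
Nonexpansiveness gives at once, for any two such functions $\varphi$ and
$\psi$,
\begin{equation}
  \norm{G_\varphi(y)-G_\psi(y)}\le\norm{\nabla\varphi(y)-\nabla\psi(y)}.
  \label{eq:compare}
\end{equation}

\begin{lemma}
\label{lem:G}
If $\varphi$ is twice continuously differentiable and
$mI\preceq\nabla^2\varphi\preceq MI$, then
\[
  m\norm{y-z}\le\norm{G_\varphi(y)-G_\varphi(z)}\le 2M\norm{y-z}
  \quad\text{for all }y,z.
\]
\end{lemma}

\begin{proof}
The Jacobian of $y\mapsto y-\nabla\varphi(y)/M$ has norm at most $1-m/M$.
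Since $P$ is nonexpansive, $G_\varphi$ differs from $y\mapsto My$ by a map
with Lipschitz constant $M-m$. Both bounds follow from the triangle
inequality.
\end{proof}

We write $G:=G_g$. Since $G(x^\star)=0$, the lemma gives
\begin{equation}
  m\norm{y-x^\star}\le\norm{G(y)}\le 2M\norm{y-x^\star}.
  \label{eq:equiv}
\end{equation}

\subsection{Exact proximal Newton-type methods}

At $x_k$, a symmetric matrix $H_k\succeq mI$ defines the model
\[
  \hat g_k(y):=g(x_k)+\nabla g(x_k)^T(y-x_k)+\tfrac12(y-x_k)^TH_k(y-x_k).
\]
(If $g$ and the $H_k$ come with different lower bounds, let $m$ be the
smaller.) We write $\hat G_k:=G_{\hat g_k}$ and note that
$\hat G_k(x_k)=G(x_k)$. The \emph{proximal Newton method} takes
$H_k=\nabla^2g(x_k)$. For this choice, if $\nabla^2g$ is $L_2$-Lipschitz,
then \eqref{eq:compare} and Taylor's theorem give
\begin{equation}
  \norm{G(y)-\hat G_k(y)}
  \le\norm{\nabla g(y)-\nabla g(x_k)-\nabla^2g(x_k)(y-x_k)}
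  \le\tfrac{L_2}{2}\norm{y-x_k}^2.
  \label{eq:taylor}
\end{equation}

An \emph{exact} method starts from any $x_0\in\dom h$ and chooses $\dx_k$
so that $x_k+\dx_k$ minimizes $\hat g_k+h$. For fixed
$\alpha\in(0,\frac12)$ and $\beta\in(0,1)$, the step length $t_k$ is the
first $t$ among $1,\beta,\beta^2,\dots$ that satisfies
\begin{equation}
  f(x_k+t\dx_k)\le f(x_k)+\alpha t\lambda_k,
  \qquad
  \lambda_k:=\nabla g(x_k)^T\dx_k+h(x_k+\dx_k)-h(x_k).
  \label{eq:armijo}
\end{equation}
All methods in this paper stop if they reach $x^\star$, so we assume
$x_k\ne x^\star$. For an exact method, \eqref{eq:optimality} then implies
$\dx_k\ne0$. We define the \emph{model error} of a step by
\[
  \theta:=\max_{y\in[x,\,x+\dx]}
  \frac{\norm{(\nabla^2g(y)-H)\dx}}{m\norm{\dx}}.
\]

\begin{proposition}[One exact step]
\label{prop:step}
An exact search direction satisfies $\lambda\le-m\norm{\dx}^2$ and
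\begin{align}
  \norm{x+\dx-x^\star}&\le\theta\norm{\dx},
  \label{eq:distance}\\
  f(x+t\dx)-f(x)&\le\bigl(1-\tfrac t2(1+\theta)\bigr)t\lambda
  \qquad(0<t\le1).
  \label{eq:descent}
\end{align}
In particular, \eqref{eq:armijo} holds for every $t\in(0,1]$ with
$t(1+\theta)\le2(1-\alpha)$.
\end{proposition}

\begin{proof}
Since $\hat G(x+\dx)=0$, the bounds \eqref{eq:equiv} and
\eqref{eq:compare} give \eqref{eq:distance}:
\[
  m\norm{x+\dx-x^\star}
  \le\norm{\nabla g(x+\dx)-\nabla g(x)-H\dx}
  =\Bigl\lVert\int_0^1(\nabla^2g(x+s\dx)-H)\dx\,ds\Bigr\rVert
  \le m\theta\norm{\dx}.
\]
By \eqref{eq:optimality}, $-\nabla g(x)-H\dx\in\partial h(x+\dx)$, so
$h(x)\ge h(x+\dx)+(\nabla g(x)+H\dx)^T\dx$. That is,
\[
  -\lambda\ge\dx^TH\dx\ge m\norm{\dx}^2.
\]
Taylor's theorem for $g$ and the convexity of $h$ now give, for some
$y\in[x,x+\dx]$,
\begin{align*}
  f(x+t\dx)-f(x)
  &\le t\lambda+\tfrac{t^2}{2}\dx^T\nabla^2g(y)\dx\\
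  &\le t\lambda+\tfrac{t^2}{2}\bigl(\dx^TH\dx+m\theta\norm{\dx}^2\bigr)
  \le t\lambda-\tfrac{t^2}{2}(1+\theta)\lambda.\qedhere
\end{align*}
\end{proof}

\subsection{The inexact proximal Newton method}

The \emph{inexact} method takes $H_k=\nabla^2g(x_k)$ and $t_k=1$. Given a
\emph{forcing term} $\eta_k\ge0$, it accepts any $x_{k+1}=x_k+\dx_k$ with
\begin{equation}
  \norm{\hat G_k(x_{k+1})}\le\eta_k\norm{G(x_k)}.
  \label{eq:stop}
\end{equation}
The adaptive forcing terms of \cite{lss}, modeled on those of \cite{ew},
start from a fixed $\eta_0$ and continue with
\begin{equation}
  \eta_{k+1}=\min\Bigl\{\frac m2,\ \delta_k\Bigr\},
  \qquad
  \delta_k:=\frac{\norm{G(x_{k+1})-\hat G_k(x_{k+1})}}{\norm{G(x_k)}}.
  \label{eq:forcing}
\end{equation}
In \cite{lss}, $G$ and $\hat G_k$ are written $G_{f/M}$ and
$G_{\hat f_k/M}$. Neither \eqref{eq:stop} nor \eqref{eq:forcing} depends
on whether the leading factor $M$ is included in their definition.

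\section{Convergence of proximal Newton-type methods}
\label{sec:convergence}

We apply Proposition~\ref{prop:step} twice, first with $\theta_k$ bounded
(section~\ref{sec:global}) and then with $\theta_k\to0$
(section~\ref{sec:local}). Section~\ref{sec:inexact} treats the inexact
method.

\subsection*{Notation}

Let $e_k:=\norm{x_k-x^\star}$ and $r_k:=\norm{G(x_k)}$. For an exact
method, let
\[
  \sigma_k:=\frac{\norm{(H_k-\nabla^2g(x^\star))\dx_k}}{\norm{\dx_k}}.
\]
This ratio is unchanged when $\dx_k$ is replaced by its multiple
$x_{k+1}-x_k$, so the \emph{Dennis--Mor\'e criterion} says that
$\sigma_k\to0$. By the triangle inequality,
\begin{equation}
  m\theta_k\le\sigma_k+
  \max_{y\in[x_k,\,x_k+\dx_k]}\norm{\nabla^2g(y)-\nabla^2g(x^\star)}
  \le\sigma_k+M.
  \label{eq:theta}
\end{equation}

\subsection{Global convergence}
\label{sec:global}

\begin{lemma}
\label{lem:global}
If $\{\sigma_k\}$ is bounded, then an exact method satisfies $\dx_k\to0$
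and $x_k\to x^\star$.
\end{lemma}

\begin{proof}
By \eqref{eq:theta}, $1+\theta_k\le c$ for some constant $c$. By
Proposition~\ref{prop:step}, every $t\in(0,1/c]$ satisfies
\eqref{eq:armijo}. Hence $t_k\ge\beta/c$, and
\[
  f(x_k)-f(x_{k+1})\ge(\alpha\beta m/c)\norm{\dx_k}^2.
\]
Since $f$ is bounded below, $\dx_k\to0$. By \eqref{eq:distance},
$e_k\le c\norm{\dx_k}\to0$.
\end{proof}

\subsection{Local convergence of proximal Newton and quasi-Newton methods}
\label{sec:local}

\begin{theorem}
\label{thm:exact}
Consider an exact method started at any $x_0\in\dom h$.
\begin{enumerate}
\item If $\{H_k\}$ satisfies the Dennis--Mor\'e criterion, then $t_k=1$
  for all large $k$, and $x_k\to x^\star$ $q$-superlinearly.
\item The same conclusions hold if $H_k=\nabla^2g(x_k)$. If, in addition,
  $\nabla^2g$ is $L_2$-Lipschitz, then the rate is $q$-quadratic:
  $e_{k+1}\le\frac{L_2}{2m}e_k^2$ for all large $k$.
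\end{enumerate}
\end{theorem}

\begin{proof}
1. By Lemma~\ref{lem:global}, the segments $[x_k,x_k+\dx_k]$ shrink to
$x^\star$. Since $\nabla^2g$ is continuous, \eqref{eq:theta} gives
$\theta_k\to0$. Once $\theta_k\le1-2\alpha$, Proposition~\ref{prop:step}
gives $t_k=1$ and
\[
  e_{k+1}\le\theta_k\norm{\dx_k}\le\theta_k(e_k+e_{k+1}).
\]
Thus $e_{k+1}/e_k\le\theta_k/(1-\theta_k)\to0$.

2. Here $\sigma_k\le\norm{\nabla^2g(x_k)-\nabla^2g(x^\star)}\le M$. So
$x_k\to x^\star$ by Lemma~\ref{lem:global}, hence $\sigma_k\to0$, and
part~1 applies. When $t_k=1$ we have $\hat G_k(x_{k+1})=0=G(x^\star)$, so
Lemma~\ref{lem:G} for $\hat g_k$ and \eqref{eq:taylor} give
\[
  me_{k+1}\le\norm{G(x^\star)-\hat G_k(x^\star)}\le\tfrac{L_2}{2}e_k^2.
  \qedhere
\]
\end{proof}

\subsection{Local convergence of the inexact proximal Newton method}
\label{sec:inexact}

In this section $\nabla^2g$ is $L_2$-Lipschitz. It suffices to study the
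residuals: by \eqref{eq:equiv}, $r_k$ is small exactly when $e_k$ is
small, and
\begin{equation}
  \frac{e_{k+1}}{e_k}\le\frac{2M}{m}\cdot\frac{r_{k+1}}{r_k}.
  \label{eq:ratio}
\end{equation}

\begin{lemma}
\label{lem:recursion}
Suppose $\eta_k\le B$ for all $k$, and let $C:=L_2(1+B)^2/(2m^2)$. Then
$\delta_k\le Cr_k$ and
\begin{equation}
  r_{k+1}\le(\eta_k+Cr_k)\,r_k.
  \label{eq:recursion}
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:G} for $\hat g_k$ and \eqref{eq:stop} give
$m\norm{\dx_k}\le\norm{\hat G_k(x_{k+1})-\hat G_k(x_k)}\le(1+B)r_k$. By
\eqref{eq:taylor}, $\delta_kr_k\le\frac{L_2}{2}\norm{\dx_k}^2\le Cr_k^2$.
Finally, $r_{k+1}\le(\eta_k+\delta_k)r_k$ by \eqref{eq:stop} and the
triangle inequality.
\end{proof}

The remaining proofs concern only this scalar recursion.

\begin{theorem}
\label{thm:inexact}
In each case below, suppose $x_0$ is close enough to $x^\star$.
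\begin{enumerate}
\item If $\eta_k\le\bar\eta<1$ for all $k$, then $r_k\to0$ $q$-linearly.
  If $\bar\eta<m/(2M)$, then also $x_k\to x^\star$ $q$-linearly.
\item If $\{\eta_k\}$ is a given sequence tending to zero, then
  $x_k\to x^\star$ $q$-superlinearly.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Take $B=\bar\eta$ and fix $\rho\in(\bar\eta,1)$. If
$Cr_0\le\rho-\bar\eta$, then \eqref{eq:recursion} and induction give
$r_{k+1}\le\rho r_k$ for all $k$. If $\bar\eta<m/(2M)$, choose
$\rho<m/(2M)$ and apply \eqref{eq:ratio}.

2. Take $B=\sup_k\eta_k$, and choose $K$ so that $\eta_k\le\frac12$ for
$k\ge K$. By \eqref{eq:recursion}, $r_K$ is as small as we wish when $r_0$
is small. Part~1, applied from $x_K$, then gives $r_k\to0$. Hence
$r_{k+1}/r_k\le\eta_k+Cr_k\to0$, and \eqref{eq:ratio} applies.
\end{proof}

\begin{theorem}
\label{thm:adaptive}
If the forcing terms are given by \eqref{eq:forcing} and $x_0$ is close
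enough to $x^\star$, then $x_k\to x^\star$ $q$-superlinearly.
\end{theorem}

\begin{proof}
Take $B=\max\{\eta_0,m/2\}$. For $k\ge1$, Lemma~\ref{lem:recursion} gives
$\eta_k\le\delta_{k-1}\le Cr_{k-1}$, so
\[
  r_{k+1}/r_k\le C(r_{k-1}+r_k).
\]
By \eqref{eq:recursion}, both $Cr_0$ and $Cr_1$ are at most $\frac14$ when
$r_0$ is small. Induction gives $r_{k+1}\le r_k/2$ for $k\ge1$. Thus
$r_k\to0$, so $r_{k+1}/r_k\to0$, and \eqref{eq:ratio} applies.
\end{proof}

The constant $m/2$ in \eqref{eq:forcing} needs no correction. The proof
works with any finite cap.

\section{Examples}
\label{sec:examples}

The examples in this section are not needed for the proofs. In each of
them $h=0$ and $g$ is quadratic, so $G=\nabla g$.

\subsection{The threshold for linear convergence}

Theorem~\ref{thm:inexact} shows that some positive bound on the forcing
terms ensures $q$-linear convergence. It is not true that every bound
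below $m/2$ does, as the proof of \cite[Theorem 3.10]{lss} asserts. Let
$g(u,v)=\frac12(u^2+8v^2)$, so that $m=1$ and $\hat G_k=\nabla g$, and let
$\eta_k=\frac14<m/2$. For any $s>0$, the points
\[
  (0,s),\qquad(2s,0),\qquad(0,s/16)
\]
have residuals $8s$, $2s$, and $s/2$, so both steps satisfy
\eqref{eq:stop}. Repeating them gives a run that starts arbitrarily near
$x^\star=0$ and doubles its error at every other step. Convergence itself
can fail: for $g(x)=2x^2$ on $\reals$, the forcing terms $\eta_k=1<m/2$
allow $\dx_k=0$.

The cause is scaling. Multiplying $f$ by a positive constant multiplies
$m$ and $M$ by that constant and leaves the rule \eqref{eq:stop}
unchanged. The threshold $m/(2M)$ has the same invariance.

\subsection{Unbounded Hessian approximations}

The hypothesis on $\sigma_k$ cannot be dropped from
Lemma~\ref{lem:global}. For $g(x)=x^2/2$ and $H_k=2^{k+1}$, every unit step
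is accepted, and $x_k=x_0\prod_{j=1}^k(1-2^{-j})$ has a nonzero limit when
$x_0\ne0$. Some such hypothesis is therefore also needed in the
preliminary global result \cite[Theorem 3.1]{lss}, which is stated for
convex $g$ and any $H_k\succeq mI$. We neither use nor reprove that
result.

\section{Conclusion}

The behavior of exact proximal Newton-type methods, from an arbitrary
starting point to the superlinear phase, follows from the two inequalities
\eqref{eq:distance} and \eqref{eq:descent}. They involve $H_k$ only
through its action on the search direction, which is why no upper bound on
$H_k$ and no comparison with a Newton direction is needed. The inexact
method is governed by the recursion \eqref{eq:recursion}. As in the smooth
case, its residuals converge linearly near the solution whenever the
forcing terms stay below a constant less than one.

\end{document}
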